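# Gradient Calibration Is Minimax Optimal for Convex Continual Learning in Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner can preserve its past by storing data or by storing gradients. We determine what each is worth when $T$ smooth convex tasks arrive in random order and a buffer holds $M\le T/4$ of them. After one pass, the optimal gap to joint training is
$$\Theta\big(\min\{T^{-2/3},\ T^{-1/2}M^{-1/4}\}\big).$$
The best previous guarantee that we know of is $T^{-1/2}$. Our algorithm keeps one gradient calibrator and evaluates each task at two points. Our lower bound covers all randomized first-order learners, however many gradients they store. Thus a buffer is of no use until it holds about $T^{2/3}$ tasks. The second evaluation is essential, since one evaluation per task cannot beat $T^{-1/2}$ by any power of $T$. We also find the optimal gap, up to constants, for every fixed number of passes.

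## 1 Introduction

In *continual learning (CL)*, tasks arrive one after another and most of their data cannot be kept. The standard of comparison is joint training, which minimizes the average loss over all tasks. A learner falls short of it because it cannot evaluate an old task at a new parameter.

The usual remedy is experience replay, which keeps some old data in a buffer (Chaudhry et al., 2019). Lin et al. (2024) proposed to store an estimate of the historical gradient as well. Their method, Dynamic Gradient Calibration (DGC), uses this vector as SVRG uses a full gradient (Johnson & Zhang, 2013). They asked whether variance reduction can overcome a limited buffer, and whether a calibrator is a better use of memory than additional samples.

Their experiments suggest that it is. Their convergence theorem does not settle the matter, because its proof treats each draw from the buffer as a fresh sample of the whole history. The buffer size therefore does not appear in the bound.

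### 1.1 Our Main Ideas and Contributions

We study smooth convex tasks in uniformly random order. The tasks may disagree, and we assume neither strong convexity nor higher-order smoothness. Our question is the following.

*How close to joint training can any learner come with a given buffer, and how much of this accuracy is due to calibration?*

Our starting point is that, in random order, the tasks that have not yet arrived can serve as a replay sample. They show how the historical gradient changes when the parameter moves. This sample runs out at the end of the stream, and only then is a buffer useful.

- First, we propose **Forward Gradient Calibration (FGC)**. With a constant number of stored vectors and no buffer, its gap is $O(T^{-2/3})$. By contrast, retraining on a reservoir sample of a quarter of all tasks has worst-case gap $\Omega(T^{-1/2})$.

- Second, we combine FGC with a buffer and with repeated passes, and prove matching lower bounds (Theorem 4.2). Let $L$ be the smoothness, $D$ the radius of the parameter set, and $\sigma^2$ the gradient variance at the optimum. For $K$ passes, the minimax gap has order
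$$\frac{LD^2}{T}\min\Big\{\nu^{2/3},\ \nu^{1/2}\Big(\frac TM\Big)^{1/4}\Big\},\qquad \nu=\Big(\frac{\sigma\sqrt T}{LD}\Big)^{2^{1-K}},\tag{1}$$
provided $\sigma\le LD$, $\nu\ge\log^2T$ and $M\le T/4$. Table 1 lists the first cases.

- Finally, we show that the defining operation of calibration, evaluating the same task at two parameters, is necessary. No learner that evaluates each task once improves on the exponent $1/2$ (Theorem 4.3).

| Passes | Gap without a buffer | Buffer size at which replay starts to help | Gap with $M=T/4$ |
|---|---|---|---|
| 1 | $T^{-2/3}$ | $T^{2/3}$ | $T^{-3/4}$ |
| 2 | $T^{-5/6}$ | $T^{5/6}$ | $T^{-7/8}$ |
| 3 | $T^{-11/12}$ | $T^{11/12}$ | $T^{-15/16}$ |

*Table 1. Minimax orders for $L=D=\sigma=1$.*

### 1.2 Related Work

The closest guarantees concern SGD without replacement (Shamir, 2016; Nagaraj et al., 2019; Mishchenko et al., 2020; Liu, 2026). For smooth convex losses, the best of them have order $T^{-1/2}$ after one pass. Ahn et al. (2020) asked whether sampling without replacement already helps SGD in the first epoch. For convex losses, our results show that it gives no polynomial gain with one query per task, and a polynomial gain with two.

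Recursive gradient estimates appear in SARAH (Nguyen et al., 2017), STORM (Cutkosky & Orabona, 2019) and ROOT-SGD (Li et al., 2022). Our calibrator update is a block form of the ROOT-SGD recursion, and growing stages are used in streaming SVRG (Frostig et al., 2015). Those two streaming methods target the population risk. Our target is the loss on the actual tasks, at an accuracy below the statistical error. Medyakov et al. (2025) avoid full gradients by averaging over earlier epochs. The repeated square roots in (1) resemble the multi-epoch bounds of Song et al. (2020), which use random access and full gradients.

In CL theory, Evron et al. (2022) analyze random orders of regression tasks that have a common solution. Chen et al. (2022) prove memory lower bounds in a PAC model. Mavrothalassitis et al. (2024) study computation when all earlier tasks remain available.

We borrow two proof techniques. Exchanging two tasks to control sampling without replacement follows Nagaraj et al. (2019) and Sherman et al. (2021). Chains of hidden random directions are standard in oracle lower bounds (Woodworth & Srebro, 2016). In our chain, each direction is masked by noise that cancels only in the sum over all tasks.

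## 2 Preliminaries

Let $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le D\}$, and let $\Pi$ be the projection onto $\Theta$. An *instance* consists of $T$ convex functions $f_i:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradients. We assume that $F=\frac1T\sum_i f_i$ has a global minimizer $\theta_*\in\Theta$ and that
$$\frac1T\sum_{i=1}^T\|\nabla f_i(\theta_*)\|^2\le\sigma^2.\tag{2}$$
We write $\operatorname{gap}(\theta)=F(\theta)-F(\theta_*)$.

From now on $L=D=1$. To restore units, replace $\sigma$ by $\sigma/(LD)$ and multiply gaps by $LD^2$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### 2.1 Continual Learning Model

In each of $K$ passes, the tasks arrive in a fresh uniformly random order. Ordinary CL is the case $K=1$. A task may be a data set, a mini-batch or one example, and the buffer size is counted in the same unit.

At each time, the learner may query values and gradients of the current task and of the buffered tasks, at points of $\Theta$. It then retains at most $M$ of these tasks. At the end it outputs $\hat\theta\in\Theta$. The learner knows $T$ and $\sigma$, sees task identities, may use randomness, and may remember every answer.

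The minimax gap is
$$\mathcal R_K(T,M)=\inf_{Q<\infty}\ \sup_d\ \inf_{\text{learners with at most }Q\text{ queries}}\ \sup_{\text{instances}}\ \mathbb E\operatorname{gap}(\hat\theta).$$
The query budget is therefore arbitrary, except that it cannot grow with the dimension.

### 2.2 Variance Reduction Methods

We number the tasks of a pass in their order of arrival. Our basic routine is a regularized SVRG stage, $\operatorname{Descend}(a,\Gamma,\lambda,\eta,A)$. Here $a$ is an anchor, $\Gamma$ is a calibrator, and $A$ is a block of consecutive tasks. Starting from $a$, it performs
$$\theta_{u+1}=\Pi\Big(\theta_u-\eta\big[\nabla f_u(\theta_u)-\nabla f_u(a)+\Gamma+\lambda\theta_u\big]\Big),\qquad u\in A.$$
It returns $\theta_\tau$, where $\tau$ is independent and uniform in $A$. SVRG would use $\Gamma=\nabla F(a)$, which is unavailable here.

## 3 Our Proposed Method

Section 3.1 explains the rate informally. Section 3.2 presents FGC, and Section 3.3 treats repeated passes.

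### 3.1 Replay and Calibration Revisited

When the anchor moves from $a$ to $a^+$, DGC corrects its stored gradient by $\nabla f(a^+)-\nabla f(a)$, measured on the buffer. We measure this difference on the next block of the stream.

Suppose that $s$ tasks remain. Their unknown contribution to the joint gradient has size $\sigma\sqrt s/T$, so we can hope for an anchor with gap $e\approx\sigma\sqrt s/T$. Gradient differences between this anchor and the optimum have variance of order $e$. Estimating their mean from $s$ tasks leaves an error of $\sqrt{e/s}$.

As $s$ decreases, the first error falls and the second rises. They meet at $s=(T/\sigma)^{2/3}$. A larger buffer lets the learner stop at $s=M$ and store the remaining tasks, which removes the first error and leaves the second.

### 3.2 Forward Gradient Calibration

Throughout this section, $T$ exceeds an absolute constant and
$$\frac{\log^2T}{\sqrt T}\le\sigma\le1,\qquad 0\le M\le T/4.\tag{3}$$
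We allow the instance to be random and independent of the order, with (2) holding only in expectation. Set
$$s=\max\{M,\lceil(T/\sigma)^{2/3}\rceil\},\qquad \varepsilon=(\sigma/T)^{1/2}s^{-1/4}.$$

The stages first grow and then shrink. Let $t_0=\lceil\log^2T\rceil$ and
$$b_j=\Big\lfloor\tfrac14\min\{t_{j-1},T-t_{j-1}\}\Big\rfloor,\qquad t_j=t_{j-1}+2b_j,\qquad \lambda_j=\Lambda\frac{\sigma\sqrt{b_j}+\log T}{t_j},$$
where $\Lambda$ is a large absolute constant. Stage $j$ consists of the blocks $A_j=(t_{j-1},t_{j-1}+b_j]$ and $B_j=(t_{j-1}+b_j,t_j]$. Let $J$ be the first index with $T-t_J\le s$.

**Algorithm 1 (FGC).**

1. Set $a_0=0$ and $S_0=\sum_{u\le t_0}\nabla f_u(0)$.
2. For $j=1,\dots,J$, compute
$$a_j=\operatorname{Descend}\big(a_{j-1},\,S_{j-1}/t_{j-1},\,\lambda_j,\,\tfrac1{100},\,A_j\big),$$
$$S_j=S_{j-1}+\sum_{u\in A_j\cup B_j}\nabla f_u(a_{j-1})+\frac{t_j}{b_j}\sum_{u\in B_j}\big[\nabla f_u(a_j)-\nabla f_u(a_{j-1})\big].\tag{4}$$
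3. If $M<s$, output $\hat\theta=a_J$.
4. Otherwise store the remaining $T-t_J\le M$ tasks, set $\Gamma=\frac1T\big(S_J+\sum_{u>t_J}\nabla f_u(a_J)\big)$, and output
$$\hat\theta=\operatorname{Descend}\big(a_J,\,\Gamma,\,\varepsilon,\,\tfrac1{100\varepsilon s},\,A_{J+1}\big).$$

Apart from the buffer in step 4, FGC stores a constant number of vectors. It evaluates each task at no more than two points.

Let $\Delta_u(\theta)=f_u(\theta)-f_u(\theta_*)-\langle\nabla f_u(\theta_*),\theta-\theta_*\rangle$. Then $\operatorname{gap}=\frac1T\sum_u\Delta_u$. We first bound the term of the last task.

**Lemma 3.1.** $\mathbb E\Delta_T(\hat\theta)\lesssim\varepsilon$.

This alone does not control forgetting. For nonsmooth losses, one-pass SGD can do well on unseen data and badly on the data it has processed (Koren et al., 2022). We transfer the bound to earlier tasks by stability. Let $\hat\theta^{p}$ be the output when tasks $p$ and $T$ are exchanged and the indices $\tau$ are kept.

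**Lemma 3.2.** $\frac1T\sum_{p<T}\mathbb E\|\hat\theta-\hat\theta^{p}\|^2\lesssim1/s$.

**Theorem 3.3.** *Under (3), FGC satisfies*
$$\mathbb E\operatorname{gap}(\hat\theta)\lesssim\varepsilon\le\min\big\{(\sigma/T)^{2/3},\ (\sigma/T)^{1/2}M^{-1/4}\big\}.$$

The proofs for this section are in Appendix A.

### 3.3 Combining FGC with Repeated Passes

An earlier pass can be used to reduce $\sigma$. Run projected SGD from $0$ with step $1/(\sigma\sqrt T)$, and record the gradient $\chi_i$ obtained from each task. Then replace $f_i$ by $f_i-\langle\chi_i-\bar\chi,\cdot\rangle$, where $\bar\chi$ is the mean. This leaves $F$ unchanged. It is the correction used by SAGA (Defazio et al., 2014), and it stores one vector per task.

**Lemma 3.4.** *If $\sigma\sqrt T\ge2$, the new tasks satisfy (2) in expectation with $11\sigma/\sqrt T$ in place of $\sigma^2$.*

**Theorem 3.5.** *Let $\nu=(\sigma\sqrt T)^{2^{1-K}}$. Suppose that $\sigma\le1$, $\nu\ge\log^2T$, $M\le T/4$, and $T$ is large. Then $K-1$ such passes followed by FGC give*
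$$\mathbb E\operatorname{gap}(\hat\theta)\lesssim T^{-1}\min\{\nu^{2/3},\ \nu^{1/2}(T/M)^{1/4}\}.$$

## 4 Lower Bounds

Our main tool does not refer to buffers or streams. It says that a phase of queries that touches $q$ distinct tasks achieves no more than one calibration step with sampling error $\sqrt{1/q-1/T}$.

**Theorem 4.1.** *Consider a randomized learner with random access to the tasks and at most $Q$ queries. Suppose its queries form $H$ consecutive phases, and phase $k$ touches at most $q_k<T$ distinct tasks. Let $\sigma_1=\sigma\le1$ and $\sigma_{k+1}=\sqrt{\sigma_k\beta_k}$, where*
$$0<\beta_k\le\sigma_k,\qquad \beta_k^2\le20\,(1/q_k-1/T).$$
*In sufficiently high dimension, there is an instance on which $\operatorname{gap}(\hat\theta)\ge c(H)\,\sigma_H\beta_H$ with probability at least $1/2$. The constant $c(H)>0$ depends only on $H$.*

With $H=1$ and $\sigma=1$, this gives the bound $\Omega(M^{-1/2})$ for training on a reservoir sample alone. With $H=K+1$, it gives our main result.

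**Theorem 4.2.** *Fix $K\ge1$ and let $\nu=(\sigma\sqrt T)^{2^{1-K}}$. Suppose that $T\ge T_0(K)$, $\sigma\le1$, $\nu\ge\log^2T$ and $0\le M\le T/4$. Then, up to factors that depend only on $K$,*
$$\mathcal R_K(T,M)\ \text{ equals }\ T^{-1}\min\{\nu^{2/3},\ \nu^{1/2}(T/M)^{1/4}\}.$$

Two query points per task and pass are therefore as good as any larger number. One is not.

**Theorem 4.3.** *Let $\alpha>0$, $0<\sigma\le1$ and $T\ge T_0(\alpha)$. In sufficiently high dimension, every learner that queries each task at most once has an instance with*
$$\mathbb E\operatorname{gap}(\hat\theta)\ge c(\alpha)\,\sigma\,T^{-1/2-\alpha}.$$

This covers one pass of projected SGD with any step sizes, momentum, preconditioning or averaging. The proofs are in Appendix B.

## 5 Conclusion

For smooth convex tasks in random order, gradient calibration attains the minimax gap to joint training. In one pass, a single calibrator improves the exponent from $1/2$ to $2/3$. A buffer adds nothing until it holds about $T^{2/3}$ tasks, and then reduces the gap as the fourth root of its size.

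Our results use a known horizon and a random order, and the lower bounds use high dimension. They make no claim about nonconvex networks. We also leave open whether the exponent $2/3$ can be improved when the tasks are drawn independently from a fixed distribution.

## A Omitted Proofs for Section 3

We use two standard facts.

- **(F1)** If $f$ is convex with $\ell$-Lipschitz gradient, then $\|\nabla f(\theta)-\nabla f(\theta')\|^2\le\ell\langle\nabla f(\theta)-\nabla f(\theta'),\theta-\theta'\rangle$.
- **(F2)** The mean of $k$ vectors sampled without replacement is unbiased. Its variance is at most $1/k$ times the mean squared norm of the population.

Write
$$\zeta_u=\nabla f_u(\theta_*),\qquad g_u(\theta)=\nabla f_u(\theta)-\zeta_u,\qquad W_t=\sum_{u\le t}\zeta_u.$$
Since $W_T=0$, (F2) gives $\mathbb E\|W_t\|^2\le\sigma^2\min\{t,T-t\}$.

### A.1 The Schedule

Put $b_0=b_1$, and define $\lambda_0$ by the formula for $\lambda_j$. Let
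$$m_j=\min\{t_j,T-t_j\},\qquad w_j=t_j^2/b_j,\qquad \rho_j=1/(\lambda_jb_j).$$
Unless stated otherwise, sums over $j$ run from $0$ to $J$.

**Lemma A.1.** *For a large absolute constant $\Lambda$ and all large $T$:*

(a) *For $1\le j\le J$, we have $t_j\le\frac32t_{j-1}$, $m_{j-1}\le5b_j$, $b_{j-1}\le\frac52b_j$ and $2b_j\le w_j\le6w_{j-1}$. Also $b_J\asymp b_{J+1}\asymp s$ and $t_J\asymp T$.*

(b) *$\lambda_j\le1$ and $\sum_j\rho_j\le10^{-4}$.*

(c) *$t_0+\sum_j\lambda_jw_j\lesssim T^2\varepsilon^2\lesssim\lambda_Jw_J$, and $\sigma^2\sum_j\rho_jt_j\lesssim T^3\varepsilon^2/s$.*

(d) *$\varepsilon s\ge1$. If $M<s$, then $\varepsilon s\le2$.*

*Proof.* By (3), for large $T$ we have $T^{2/3}\le s\le T/4$ and $\sigma\sqrt s\ge(\sigma\sqrt T)^{2/3}\ge\log T$. A stage uses at most half of the remaining tasks, so $s/2<T-t_J\le s$. Hence all $m_j$ with $j\le J$ are large, and $m_{j-1}/5\le b_j\le m_{j-1}/4$. Together with $m_j\ge m_{j-1}/2$, this gives (a).

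Call $j$ *early* if $j=0$ or $t_{j-1}\le T/2$, and *late* otherwise. There are $O(\log T)$ early indices. Along them $t_j\asymp b_j$, and $t_j$ grows by a factor of at least $1.4$. Along the late indices, $T-t_j$ shrinks by a factor of at most $0.6$ until it has order $s$. Summing geometric series gives
$$\Lambda\sum_j\rho_j\lesssim1+\frac{T}{\sigma s^{3/2}}\le2,$$
with a constant that does not depend on $\Lambda$. We fix $\Lambda$ accordingly. Also $\lambda_j\le2\Lambda/\log T$, which proves (b).

In the same way,
$$\sum_j\lambda_jw_j\lesssim\sigma\sqrt T+\log^2T+\frac{\sigma T}{\sqrt s}+\frac{T\log T}{s}\lesssim\frac{\sigma T}{\sqrt s}=T^2\varepsilon^2,$$
$$\sigma^2\sum_j\rho_jt_j\le\sum_j\frac{\sigma t_j^2}{b_j^{3/2}}\lesssim\frac{\sigma T^2}{s^{3/2}}=\frac{T^3\varepsilon^2}{s}.$$
Since $t_0\lesssim\sigma\sqrt T$ and $\lambda_Jw_J\ge\sigma t_J/\sqrt{b_J}$, (c) follows. Part (d) follows from $(\varepsilon s)^2=\sigma s^{3/2}/T$. ∎

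### A.2 Comparing Two Runs

We work in two settings.

- **Setting I.** Here $N=T$. The field $\mathcal G_t$ is generated by the instance, the identities of the first $t$ tasks, and the indices $\tau$ of the blocks that end by position $t$.
- **Setting II.** Here $N=T-1$, and $\mathcal G_t$ also contains the identity of task $T$.

In both settings, given $\mathcal G_t$, tasks $t+1,\dots,N$ are a uniformly random ordering of a known collection.

For a $\mathcal G_t$-measurable pair $x=(\theta,\theta')$, let $h_u(x)=\nabla f_u(\theta)-\nabla f_u(\theta')$. Write $h_B$ for its average over a block $B$, and $\bar h_t$ for its average over $(t,N]$. Define
$$e_\lambda(x)=\mathbb E\big[\langle h_N(x),\theta-\theta'\rangle+\lambda\|\theta-\theta'\|^2\big].$$
By exchangeability, $N$ may be replaced here by any $u\in(t,N]$. Write $e(x)$ for the case $\lambda=0$. For such $u$, (F1) gives
$$\mathbb E\|h_u(x)\|^2\le e(x)\le e_\lambda(x),\qquad \lambda\,\mathbb E\|\theta-\theta'\|^2\le e_\lambda(x).\tag{5}$$

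**Lemma A.2.** *Run Descend twice on $(t,t+b]$, where $N-t\ge2b$, with the same $\tau$, $\lambda\le1$ and $\eta\le1/100$. Let the inputs $(a,\Gamma)$ and $(a',\Gamma')$ be $\mathcal G_t$-measurable. Put $x=(a,a')$ and $r=\Gamma-\Gamma'-\bar h_t(x)$. The pair $x^+$ of outputs satisfies*
$$e_\lambda(x^+)\le\frac{\mathbb E\|a-a'\|^2}{\eta b}+\Big(\frac2{\lambda b}+2\eta\Big)e(x)+\frac3\lambda\mathbb E\|r\|^2.$$

*Proof.* Let $\delta_u=\theta_u-\theta'_u$, and put
$$P_u=h_u(\theta_u,\theta_u')+\lambda\delta_u,\qquad R_u=r+\bar h_t(x)-h_u(x).$$
The projection is nonexpansive, so $\|\delta_{u+1}\|\le\|\delta_u-\eta(P_u+R_u)\|$.

Let $\kappa_u=\mathbb E\langle P_u,\delta_u\rangle=e_\lambda(\theta_u,\theta'_u)$. By (F1), $\mathbb E\|P_u\|^2\le2\kappa_u$. By (5), $\mathbb E\|R_u\|^2\le\mathbb E\|r\|^2+e(x)$.

Next, $\mathbb E[R_u\mid\mathcal G_{u-1}]=r+\bar h_t(x)-\bar h_{u-1}(x)$. The last term averages at least $b$ tasks. By (F2), this conditional mean has second moment at most $\mathbb E\|r\|^2+e(x)/b$. Young's inequality gives
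$$2|\mathbb E\langle R_u,\delta_u\rangle|\le\frac{\kappa_u}2+\frac2\lambda\Big(\mathbb E\|r\|^2+\frac{e(x)}b\Big).$$
Expanding the square and using $2-\frac12-4\eta\ge1$, we obtain
$$\eta\kappa_u\le\mathbb E\|\delta_u\|^2-\mathbb E\|\delta_{u+1}\|^2+\frac{2\eta}\lambda\Big(\mathbb E\|r\|^2+\frac{e(x)}b\Big)+2\eta^2\big(\mathbb E\|r\|^2+e(x)\big).$$
Sum over $u$ and use $e_\lambda(x^+)=\frac1b\sum_u\kappa_u$. ∎

A *forced run* is a sequence $(a_j,\tilde S_j)$ that follows step 2 with two changes. The update (4) uses $g_u$ in place of $\nabla f_u$. The calibrator is $\tilde S_{j-1}/t_{j-1}+\varphi_j$, where $\varphi_j$ is $\mathcal G_{t_{j-1}}$-measurable. We need two examples.

- FGC is a forced run, with $\tilde S_j=S_j-W_{t_j}$ and $\varphi_j=W_{t_{j-1}}/t_{j-1}$.
- The constant sequence $(\theta_*,0)$ is a forced run, with $\varphi_j=-\lambda_j\theta_*$.

For two forced runs, put $x_j=(a_j,a_j')$ and
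$$Z_j=\tilde S_j-\tilde S_j'-t_j\bar h_{t_j}(x_j),\qquad z_j=\mathbb E\|Z_j\|^2,$$
$$y_j=w_je_{\lambda_j}(x_j),\qquad \psi_j=t_j^2\,\mathbb E\|\varphi_j-\varphi_j'\|^2.$$

**Lemma A.3.** *Suppose two forced runs have $\mathcal G_{t_i}$-measurable states after stage $i$, and use the same tasks and indices $\tau$ in stages $i+1,\dots,J$. Then*
$$z_J+\sum_{j=i}^Jy_j\lesssim z_i+y_i+\sum_{j=i+1}^J\rho_j\psi_j.$$

*Proof.* Apply Lemma A.2 with $r=Z_{j-1}/t_{j-1}+\varphi_j-\varphi_j'$. By (5) and Lemma A.1, the coefficient of $e_{\lambda_{j-1}}(x_{j-1})$ is at most $250\rho_{j-1}+2\rho_j+\frac1{50}\le\frac1{12}$. Multiplying by $w_j$ gives
$$y_j\le\tfrac12y_{j-1}+14\rho_j(z_{j-1}+\psi_j).\tag{6}$$

The update (4) gives the identity
$$\begin{aligned}Z_j-Z_{j-1}={}&\sum_{u\in A_j\cup B_j}\big[h_u-\bar h_{t_{j-1}}\big](x_{j-1})-t_j\big[h_{B_j}-\bar h_{t_{j-1}}\big](x_{j-1})\\&+t_j\big[h_{B_j}-\bar h_{t_j}\big](x_j).\end{aligned}$$
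The first two terms have mean zero given $\mathcal G_{t_{j-1}}$. For the third, condition on $\mathcal G_{t_{j-1}+b_j}$. Then $x_j$ is fixed, and both averages are means of at least $b_j$ tasks from the same population. So this term also has mean zero, and $Z_j$ is a martingale.

By (F2) and (5), the three terms have second moments at most $2b_je(x_{j-1})$, $w_je(x_{j-1})$ and $4y_j$. Hence
$$z_j\le z_{j-1}+36y_{j-1}+12y_j.\tag{7}$$

Let $Y=\sum_{j\ge i}y_j$ and $z=\max_{j\ge i}z_j$. Summing (6) and (7) gives
$$Y\le2y_i+28\cdot10^{-4}z+28\sum_{j>i}\rho_j\psi_j,\qquad z\le z_i+48Y.$$
The claim follows because $48\cdot28\cdot10^{-4}<1$. ∎

### A.3 Proof of Lemma 3.1

In Setting I, compare FGC with the constant run. Since $\|h_u(x_0)\|\le1$, (F2) gives $z_0\le4t_0$, and also $y_0\le2w_0\lesssim t_0$. Moreover,
$$\psi_j\lesssim\sigma^2b_j+t_j^2\lambda_j^2\lesssim t_j^2\lambda_j^2,$$
so $\rho_j\psi_j\lesssim\lambda_jw_j$. Write $E_j=e_{\lambda_j}(a_j,\theta_*)$. Lemmas A.1 and A.3 give
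$$z_J+\sum_jw_jE_j\lesssim T^2\varepsilon^2,\qquad\text{and hence}\qquad E_J\lesssim\varepsilon^2s.\tag{8}$$

We claim that
$$e(\hat\theta,\theta_*)\lesssim\varepsilon.\tag{9}$$
If $M<s$, this follows from (8) and $\varepsilon s\le2$.

Otherwise, $W_T=0$ shows that the calibrator in step 4 is
$$\Gamma=\frac1T\Big(\tilde S_J+\sum_{u>t_J}g_u(a_J)\Big)=\bar h_{t_J}(x_J)+Z_J/T.\tag{10}$$
Compare the last call with the constant call, whose calibrator is $-\varepsilon\theta_*$. Then $r=Z_J/T+\varepsilon\theta_*$, so $\mathbb E\|r\|^2\lesssim\varepsilon^2$. Lemma A.2 with $\lambda=\varepsilon$, $\eta=1/(100\varepsilon s)$ and $b\asymp s$ gives
$$e(\hat\theta,\theta_*)\lesssim\varepsilon+\frac{E_J}{\varepsilon s}+\varepsilon\lesssim\varepsilon.$$

Finally, convexity gives $\Delta_T(\theta)\le\langle g_T(\theta),\theta-\theta_*\rangle$, so (9) proves the lemma. ∎

### A.4 Proof of Lemma 3.2

Fix $p<T$. In Setting II, compare FGC with its run on the exchanged order. We mark the quantities of this comparison by a superscript $p$, and the exchanged run by a prime. The quantities $E_j$ and $e(\cdot,\theta_*)$ still refer to Setting I.

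Let $k_p=g_p-g_T$. If $\theta$ is $\mathcal G_{p-1}$-measurable in Setting I, then (5) gives
$$\mathbb E\|k_p(\theta)\|^2\le4e(\theta,\theta_*).\tag{11}$$

**The stage containing $p$.** Let this be stage $i\le J$. If $i=0$, then $y_0^p=0$ and $z_0^p\le4$. If $i\ge1$, the runs agree through stage $i-1$, and there are two cases.

Suppose $p\in A_i$. The iterates agree up to $\theta_p$, and
$$\|\delta_{p+1}\|\le\eta\|k_p(\theta_p)-k_p(a_{i-1})\|.$$
The later steps of the block use the same task, anchor and calibrator. For them, the computation in Lemma A.2 gives $\eta\kappa_u\le\mathbb E\|\delta_u\|^2-\mathbb E\|\delta_{u+1}\|^2$. By (11),
$$e_{\lambda_i}(x_i^p)\le\frac{8\eta}{b_i}\big[e(\theta_p,\theta_*)+E_{i-1}\big].$$
Since $a_i$ is a uniformly chosen iterate,
$$\sum_{p\in A_i}e_{\lambda_i}(x_i^p)\le8\eta\big[e(a_i,\theta_*)+E_{i-1}\big].\tag{12}$$
Also $Z_i^p=k_p(a_{i-1})+t_i[h_{B_i}-\bar h_{t_i}](x_i^p)$, so $z_i^p\le8E_{i-1}+8y_i^p$.

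Suppose instead that $p\in B_i$. Then $a_i=a_i'$, so $y_i^p=0$, and
$$Z_i^p=k_p(a_{i-1})+\frac{t_i}{b_i}\big[k_p(a_i)-k_p(a_{i-1})\big].$$
By (11), $z_i^p\lesssim(w_i/b_i)(E_i+E_{i-1})$.

Together, the two cases give
$$\sum_{p\in A_i\cup B_i}(z_i^p+y_i^p)\lesssim w_iE_i+w_{i-1}E_{i-1}.$$

**The later stages.** For $j>i$ we have $\varphi_j-\varphi_j'=(\zeta_p-\zeta_T)/t_{j-1}$, so $\psi_j^p\le9\sigma^2$. Apply Lemma A.3 for each $p$, and sum using (8) and Lemma A.1(c):
$$\frac1T\sum_{p\le t_J}(z_J^p+y_J^p)\lesssim\frac1T\Big(T^2\varepsilon^2+\sigma^2\sum_j\rho_jt_j\Big)\lesssim\frac{T^2\varepsilon^2}s.\tag{13}$$
By (5),
$$\mathbb E\|a_J-a_J'\|^2\le\frac{y_J^p}{\lambda_Jw_J}\lesssim\frac{y_J^p}{T^2\varepsilon^2}.\tag{14}$$
If $M<s$, the positions $p>t_J$ do not affect the output, so (13) and (14) prove the lemma.

**The buffer step.** Now let $M=s$. For $p\le t_J$, the first expression in (10) shows that the last two calls have
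$$r=\frac1T\big[Z_J^p-\bar h_{t_J}(x_J^p)+g_T(a_J)-g_p(a_J')\big].$$
By (5) and symmetry, the last two vectors have second moment at most $E_J$. Hence $\mathbb E\|r\|^2\lesssim(z_J^p+y_J^p+E_J)/T^2$. Also $e(x_J^p)\lesssim s\,y_J^p/T^2$. Lemma A.2, divided by $\varepsilon$, and (14) give
$$\mathbb E\|\hat\theta-\hat\theta^p\|^2\lesssim\frac{z_J^p+y_J^p+E_J}{T^2\varepsilon^2}.$$
By (8) and (13), these positions contribute $O(1/s+s/T^2)=O(1/s)$ to the average.

For $p>t_J$, both runs have the same $a_J$ and $\Gamma$. Their outputs agree unless $p\in A_{J+1}$. The proof of (12) applies to this block. With (8) and (9), it gives
$$\varepsilon\sum_{p\in A_{J+1}}\mathbb E\|\hat\theta-\hat\theta^p\|^2\lesssim\frac{\varepsilon+\varepsilon^2s}{\varepsilon s}\lesssim\varepsilon.$$
These positions contribute $O(1/T)$. ∎

### A.5 Proof of Theorem 3.3

Each $\Delta_p$ is nonnegative and $1$-smooth, so $\|\nabla\Delta_p\|^2\le2\Delta_p$. Smoothness and Young's inequality then give
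$$\Delta_p(\hat\theta)\le2\Delta_p(\hat\theta^p)+\|\hat\theta-\hat\theta^p\|^2.$$
The exchanged order is also uniform, so $\mathbb E\Delta_p(\hat\theta^p)=\mathbb E\Delta_T(\hat\theta)$. Averaging over $p$ and using Lemmas 3.1 and 3.2, we obtain $\mathbb E\operatorname{gap}(\hat\theta)\lesssim\varepsilon+1/s\lesssim\varepsilon$. ∎

### A.6 Proofs of Lemma 3.4 and Theorem 3.5

Let $\eta=1/(\sigma\sqrt T)\le1/2$ and $\delta_u=\theta_u-\theta_*$. By (F1),
$$\eta\|g_u(\theta_u)\|^2\le\|\delta_u\|^2-\|\delta_{u+1}\|^2-2\eta\langle\zeta_u,\delta_u\rangle+2\eta^2\|\zeta_u\|^2.$$
The conditional mean of $\zeta_u$ is the average of $\zeta_u,\dots,\zeta_T$. By (F2) and $\|\delta_u\|\le2$,
$$|\mathbb E\langle\zeta_u,\delta_u\rangle|\le2\sigma/\sqrt{T-u+1}.$$
Summing over $u$ gives $\eta\sum_u\mathbb E\|g_u(\theta_u)\|^2\le1+8+2$.

The gradients of the new tasks at $\theta_*$ are the vectors $-g_u(\theta_u)$ with their mean subtracted. Their expected mean square is therefore at most $11\sigma/\sqrt T$. This proves Lemma 3.4, and the proof needs (2) only in expectation.

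Each preliminary pass thus replaces $\sigma\sqrt T$ by $(11\sigma\sqrt T)^{1/2}$. After $K-1$ passes this quantity lies in $[\nu,11\nu]$, and (3) holds for large $T$. The resulting instance is independent of the last order, so Theorem 3.3 gives Theorem 3.5. ∎

## B Omitted Proofs for Section 4

### B.1 The Hard Instances

Write $\theta=(x_1,\dots,x_H)\in(\mathbb R^n)^H$. In this appendix, $o(1)$ refers to $n\to\infty$ with all other parameters fixed. We work on the ball of radius $R=2\sqrt H$ and rescale at the end.

For each *level* $k$, draw independent vectors $v_k,G_{k,1},\dots,G_{k,T}\sim\mathcal N(0,I/n)$. Put
$$U_{k,i}=G_{k,i}-\frac1T\sum_{l}G_{k,l}.$$
These vectors sum to zero over $i$. We omit the level in the next lemma.

**Lemma B.1.** *Suppose a randomized procedure adaptively chooses $q<T$ distinct indices $i_l$ and scalars $\mu_l$, and observes $\mu_lv+U_{i_l}$. It may also observe at most $T$ inner products of $v$ with vectors of its choice. Suppose that always*
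$$\mathcal I:=\sum_l\mu_l^2+\frac{(\sum_l\mu_l)^2}{T-q}\le\delta^2.$$
*Let it compute a bounded number of vectors $x$ of norm at most $R$. With probability at least $1-64R^2\delta^2-o(1)$, they all satisfy $\langle v,x\rangle\le1/4$.*

*Proof.* Each observation is a linear function of a Gaussian vector, chosen from the earlier observations. By induction, the conditional law is the Gaussian law that would result if these functions had been fixed in advance.

In each coordinate, the noise $(U_{i_l})_l$ has covariance $\frac1n(I_q-\mathbf 1\mathbf 1^\top/T)$. Its inverse is $n\big(I_q+\mathbf 1\mathbf 1^\top/(T-q)\big)$. The vector observations therefore leave $v$ with covariance $I/(n(1+\mathcal I))$. The scalar observations remove at most $T$ directions.

So the conditional covariance $\Sigma$ satisfies $\Sigma\preceq I/n$ and $\operatorname{tr}\Sigma\ge(1-T/n)/(1+\delta^2)$. The conditional mean $\bar v$ satisfies
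$$\mathbb E\|\bar v\|^2=1-\mathbb E\operatorname{tr}\Sigma\le\delta^2+T/n.$$
By Markov's inequality, $R\|\bar v\|\le1/8$ except with probability $64R^2\delta^2+o(1)$. For each computed $x$, Chebyshev's inequality gives $|\langle v-\bar v,x\rangle|\le1/8$ except with probability $64R^2/n$. ∎

Take numbers with $0<\beta_k\le\sigma_k$, $\sigma_1\le1$ and $\sigma_{k+1}^2=\sigma_k\beta_k$. The sequence $\sigma_k$ is nonincreasing. Set
$$c_k=\frac{4^{1-k}}{150H},\qquad r_k=c_k(2\sigma_k-\beta_k),\qquad \gamma_k=c_k\beta_kr_k-4c_{k+1}\sigma_{k+1}r_{k+1},$$
with $r_{H+1}=0$. Since $c_k\sigma_k\le r_k\le2c_k\sigma_k$,
$$1\ge\gamma_k\ge(c_k^2-8c_{k+1}^2)\sigma_k\beta_k=c_k^2\sigma_k\beta_k/2.$$

For vectors $\xi=(\xi_1,\dots,\xi_H)$, define
$$\begin{aligned}\Phi(\theta;\xi)={}&-r_1\langle\xi_1,x_1\rangle+\frac12\sum_{k=1}^H\gamma_k\|x_k\|^2\\&+\frac12\sum_{k=2}^H\Big(4c_k\sigma_k\big(\langle v_{k-1},x_{k-1}\rangle-\tfrac12\big)-\langle\xi_k,x_k\rangle\Big)_+^2.\end{aligned}$$
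We call the term with index $k$ in the last sum *gate $k$*. It vanishes in a neighborhood of any point with
$$\langle v_{k-1},x_{k-1}\rangle\le1/4\qquad\text{and}\qquad|\langle\xi_k,x_k\rangle|<c_k\sigma_k.\tag{15}$$

We use two families of tasks.

- **Family 1.** Take $\sigma_1=\sigma$ and $f_i(\theta)=\Phi\big(\theta;(\xi_{k,i})_k\big)$, where $\xi_{k,i}=c_k\beta_kv_k+U_{k,i}$.
- **Family 2.** Take $f_i(\theta)=\Phi\big(\theta;(c_k\beta_kv_k)_k\big)-\sigma\sum_k\langle U_{k,i},x_k\rangle$.

**Lemma B.2.** *In either family, the following hold with probability $1-o(1)$. The tasks are convex and $3H$-smooth. The minimizer of $F$ has norm at most $R$, and the gradient variance there is at most $2H\sigma^2$. Moreover,*
$$\langle v_H,x_H\rangle\le1/4\quad\Longrightarrow\quad\operatorname{gap}(\theta)\ge\gamma_H/8.$$

*Proof.* The Gram matrix of the Gaussian vectors tends to the identity in probability. Each gate is then convex and $2$-smooth, which gives the first claim.

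At $\theta=v:=(v_1,\dots,v_H)$, the argument of gate $k$ is $r_k+o(1)$. By the choice of $\gamma_k$, the multiples of $v_k$ cancel in block $k$ of $\nabla f_i(v)$. This block is $-r_kU_{k,i}+o(1)$ in Family 1 and $-\sigma U_{k,i}+o(1)$ in Family 2. Hence $\nabla F(v)=o(1)$.

The function $F-\frac12\sum_k\gamma_k\|x_k\|^2$ is convex. It follows that $\theta_*=v+o(1)$, which gives the norm and variance bounds. It also follows that $\operatorname{gap}(\theta)\ge\frac{\gamma_H}2\|x_H-x_{*,H}\|^2$. If $\langle v_H,x_H\rangle\le1/4$, this distance is at least $3/4-o(1)$. ∎

On this event, the functions $\theta\mapsto f_i(R\theta)/(3HR^2)$ form an instance in the sense of Section 2. The rescaling changes gaps by a factor that depends only on $H$.

### B.2 Proof of Theorem 4.1

Use Family 1. Consider an *ideal* experiment in which, during phase $k$, the oracle deletes gates $k+1,\dots,H$ before answering.

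Fix $k$. In the ideal experiment, the answers in phases $1,\dots,k$ do not involve any level above $k$. They involve level $k$ only through at most $q_k$ vectors $\xi_{k,i}$. Treat the other levels as private randomness and apply Lemma B.1 with $\mu_l=c_k\beta_k$. Here
$$\mathcal I\le c_k^2\beta_k^2\,\frac{q_kT}{T-q_k}\le20c_1^2.$$
Except with probability $1280R^2c_1^2+o(1)$, every query in phases $1,\dots,k$ has $\langle v_k,x_k\rangle\le1/4$. For $k=H$, we include the output among these vectors.

For $k<H$, these queries are independent of level $k+1$. Hence all their inner products $\langle\xi_{k+1,i},x_{k+1}\rangle$ are $o(1)$ in probability.

We have $1280HR^2c_1^2<1/4$. So, with probability at least $3/4-o(1)$, every deleted gate satisfies (15) at the query where it was deleted, and $\langle v_H,\hat x_H\rangle\le1/4$. On this event, induction over the queries shows that the real and ideal experiments coincide.

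By Lemma B.2, for large $n$ there is probability at least $1/2$ that the rescaled tasks form an instance and that the gap before rescaling is at least $c_H^2\sigma_H\beta_H/16$. Averaging over the Gaussian vectors gives a fixed instance with the stated property. ∎

### B.3 Proof of Theorem 4.2

The upper bound is Theorem 3.5. For the lower bound, let $s=\max\{M,\lceil T\nu^{-2/3}\rceil\}$. For large $T$, we have $T^{2/3}\le s\le T/4$.

Put $s_k=\lfloor T/4\rfloor$ for $k<K$, and $s_K=s$. For $k\le K$, phase $k$ ends after the buffer update at which $s_k$ tasks of pass $k$ have yet to arrive. Phase $K+1$ consists of all later queries. It touches at most $q_{K+1}=2s$ tasks.

Consider a phase $k\le K$. Before pass $k$ begins, this phase has access only to its initial buffer and to the end of pass $k-1$. These form a set $V$ of at most $T/2$ tasks, which is independent of the order of pass $k$. For $k=1$, the set is empty.

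A task outside $V$ that is among the last $s_k$ of pass $k$ cannot be touched in phase $k$. The number of such tasks is hypergeometric, with mean at least $s_k/2$ and variance at most $s_k/4$. Except with probability $4/s_k$, phase $k$ therefore touches at most $q_k=T-\lceil s_k/4\rceil$ tasks.

Regard the orders as part of the learner's randomness, and halt the learner if it is about to exceed one of these limits. On every instance, this changes its output with probability at most $4K/s\le1/4$.

Choose
$$\beta_k=T^{-1/2}\ \ (k<K),\qquad \beta_K=\sqrt s/T,\qquad \beta_{K+1}=s^{-1/2}.$$
For $k\le K$ we have $1/q_k-1/T\ge s_k/(4T^2)$, and also $1/q_{K+1}-1/T\ge1/(4s)$. Hence $\beta_k^2\le20(1/q_k-1/T)$ for all $k$.

For $k\le K$, the recursion gives $\sigma_k=T^{-1/2}(\sigma\sqrt T)^{2^{1-k}}\ge T^{-1/2}\ge\beta_k$. By the choice of $s$,
$$\sigma_{K+1}^2=\nu\sqrt s\,T^{-3/2}\ge1/s=\beta_{K+1}^2.$$
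So Theorem 4.1 applies with $H=K+1$. On some instance, with probability at least $1/4$, the original learner has gap at least $c(K+1)$ times
$$\sigma_{K+1}\beta_{K+1}=T^{-1}\nu^{1/2}(T/s)^{1/4}\asymp T^{-1}\min\{\nu^{2/3},\ \nu^{1/2}(T/M)^{1/4}\}.\qquad∎$$

### B.4 Proof of Theorem 4.3

By decreasing $\alpha$, we may assume that $\alpha=1/(H-1)$ for an integer $H\ge2$. Constants $C$ below depend only on $H$. Use Family 2 with
$$\sigma_k=\beta_k=\omega\ \text{ for all }k,\qquad \omega^2=\sigma T^{-1/2-\alpha}.$$
Let $s_k=\lceil T^{1-k\alpha}\rceil$, so that $s_0=T$ and $s_{H-1}=1$. In the ideal experiment, for $1\le k<H$, gate $k+1$ is deleted in the answers to the first $T-s_k+1$ queries.

Fix $k<H$. These queries are determined by the first $T-s_k$ answers, in which all gates above $k$ are deleted. In particular, they are independent of $v_{k+1}$.

Given the other levels, each of these answers can be computed from the scalar $\langle v_k,x_k\rangle$ and the vector $\mu v_k+U_{k,i}$, where $\mu=c_k\omega\varrho/\sigma$. Here $\varrho=r_1$ if $k=1$. For $k\ge2$, $\varrho$ is the positive part of the argument of gate $k$, or zero if that gate is deleted. In each case $\mu$ is known once the scalar has been observed.

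Stop the simulation if some $|\langle v_l,x_l\rangle|$ exceeds $2R$. This requires $\|v_l\|>2$, so it has probability $o(1)$. Until then,
$$0\le\mu\le C\omega^2/\sigma=CT^{-1/2-\alpha}.$$
At most $s_{k-1}$ of the scalars $\mu$ are nonzero. The queried tasks are distinct, and at least $s_k$ tasks are unobserved. Therefore
$$\mathcal I\le CT^{-1-2\alpha}\Big(s_{k-1}+\frac{s_{k-1}^2}{s_k}\Big)\le CT^{-\alpha}.$$

By Lemma B.1 and independence from $v_{k+1}$, gate $k+1$ satisfies (15) wherever it was deleted, except with probability $CT^{-\alpha}+o(1)$. For large $T$ and $n$, a union bound shows that the real and ideal experiments coincide with probability at least $3/4$.

Gate $H$ is always deleted, so the ideal output is independent of $v_H$. It therefore satisfies $\langle v_H,\hat x_H\rangle\le1/4$ with probability $1-o(1)$. Lemma B.2, rescaling and averaging give a fixed instance with expected gap at least $c(\alpha)\,\omega^2=c(\alpha)\,\sigma T^{-1/2-\alpha}$. ∎
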